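\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lb}{\overline{l}_{\cC}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Attainable Redundancies of\\ Generalized Universal Coding of Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized universal coding of integers (GUCI) is a variable-to-variable length (VV) code whose rate is at most a constant multiple of the entropy $H(P)$ for every decreasing distribution $P$ with $0<H(P)<\infty$. Yan, Lin and Han constructed a GUCI with constant $2$, and showed that it is shorter than Elias $\gamma$ code when $P(0)\geq0.81$. This paper determines how far such bounds can be improved.

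Let $\cP$ be any class of memoryless sources on the integers with finite positive entropy, and let $g$ be any positive real function on $\cP$. We prove that a single VV code has finite average phrase length and rate at most $H(P)+g(P)$ at every $P\in\cP$ if and only if two conditions hold: some prefix code has finite expected length at every $P\in\cP$, and $\cP$ is a countable union of relatively closed sets on each of which $g$ is bounded away from zero.

For decreasing distributions with finite positive entropy, we also settle the case where $g$ has a zero, and we draw three consequences. First, the redundancy can be made uniformly small, which is impossible for block codes. Next, the redundancy of any GUCI can be divided by any constant at all sources simultaneously, so no optimal GUCI exists. Finally, every universal coding of integers is strictly beaten, at all sources but at most one, by a GUCI with constant $1+\eps$. The exception is unavoidable for Elias $\gamma$ code and does not occur for Elias $\delta$ and $\omega$ codes.
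\end{abstract}

\section{Introduction}
A lossless source code may fix the length of its input strings, as Huffman code does~\cite{H52}, or the length of its codewords, as Tunstall code does~\cite{T67}. Codes that fix neither, such as Khodak code~\cite{BDS08}, are called variable-to-variable length (VV) codes. These three examples are designed for a known source.

For an unknown memoryless source with a decreasing probability distribution (DPD) $P$, Elias~\cite{Elias} introduced universal coding of integers (UCI). A prefix code $\psi$ with expected codeword length $E_P(L_\psi)$ is a UCI if there is a constant $K$ such that
\begin{equation}\label{uci}
E_P(L_\psi)\leq K\max\{1,H(P)\}
\end{equation}
for every DPD with finite entropy $H(P)$. Examples are the $\gamma$, $\delta$ and $\omega$ codes~\cite{Elias} and the $\iota$ code~\cite{YL22}. Recently, Yan, Han and Zheng~\cite{YHZ} showed that the infimum of the possible constants $K$ is $2.000124757\ldots$.

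Encoding blocks of symbols gives better rates. Kieffer~\cite{Kieffer} showed that the rates of a sequence of block codes can converge to the entropy at every source of a class exactly when one prefix code has finite expected length at every source of the class. Foster, Stine and Wyner~\cite{FSW} and Shamir~\cite{Shamir} gave quantitative bounds for DPDs. The convergence cannot be uniform: for every block length, the minimax redundancy of the DPDs with finite entropy is infinite~\cite[Example~3]{HS}.

To remove the maximum from \eqref{uci}, Yan, Lin and Han~\cite{GUCI} turned to VV codes. They call a VV code $\cC$ with coding rate $R_\cC(P)$ a generalized universal coding of integers (GUCI) if
\begin{equation}\label{guci}
R_\cC(P)\leq K_\cC H(P)
\end{equation}
for every DPD with $0<H(P)<\infty$. The least such constant, $K_\cC^*$, is the minimum expansion factor. By combining run-length encoding with a UCI, they proved three kinds of upper bounds. They achieved $K_\cC=2$, and concluded that an optimal GUCI satisfies $1\leq K_\cC^*\leq2$. They achieved $R_\cC(P)/H(P)\to1$ as $H(P)\to\infty$. They also showed that their code is shorter than the underlying UCI when $P(0)$ is large, with the thresholds $0.81$ for $\gamma$ code and $0.83$ for $\iota$ code. We know of no published result that determines the limits of these bounds.

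Each of the three bounds has the form $R_\cC(P)\leq H(P)+g(P)$. In this paper, we determine all functions $g$ for which such a bound can hold. Throughout, sources are memoryless with $0<H(P)<\infty$, and a code must have finite average phrase length at each source under consideration. The contributions are as follows.
\begin{enumerate}
\item For an arbitrary class of sources, the attainable positive functions $g$ are characterized (Theorem~\ref{main}). For DPDs, the functions with a zero are characterized as well (Theorem~\ref{zero}).
\item A class admits a GUCI if and only if it satisfies Kieffer's condition. In that case, every positive continuous function of the entropy is an attainable $g$ (Theorem~\ref{class}).
\item On DPDs, the redundancy of every GUCI can be divided by any constant at all sources at once. Hence the infimum of $K_\cC^*$ is $1$, and there is no optimal GUCI (Theorem~\ref{speed}).
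\item Every UCI is strictly beaten by a GUCI with $K_\cC^*\leq1+\eps$ at all DPDs but at most one, and we determine when the exception is forced (Theorem~\ref{one}). When it is not, an explicit GUCI shortens every phrase (Theorem~\ref{explicit}). Moreover, a single GUCI beats all UCIs at every DPD whose probabilities are not all powers of $2$ (Theorem~\ref{all}).
\item For a UCI satisfying the Kraft equality, the average phrase length needed to beat it is bounded from below by an inverse relative entropy, and from above in terms of an inverse squared Hellinger distance (Theorem~\ref{delay}).
\end{enumerate}
The general construction is an existence result, and it uses very long phrases. Theorem~\ref{delay} shows that some growth of the phrase length is unavoidable.

Several of our tools are classical. We use enumerative coding~\cite{Cover} with large symbols sent separately, as in~\cite{BGG}, and von Neumann's extraction of fair bits~\cite{vN}. The use of Bernstein polynomials to realize a function of an unknown distribution follows Keane and O'Brien~\cite{KO}. Selecting one term of a series at random and inflating it is a device from unbiased estimation~\cite{RG}. Countable unions of closed sets appear in the testing criterion of Dembo and Peres~\cite{DP}. The parser of Theorem~\ref{explicit} is related to Lawrence's code~\cite{Lawrence} and to tests of power one~\cite{Robbins,RR}.

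Section~\ref{pre} collects the background. Section~\ref{lower} proves the lower bounds, and Section~\ref{cons} gives the matching construction. Section~\ref{factor} treats the expansion factor. Section~\ref{compare} compares UCI with GUCI, and Section~\ref{phrase} studies the phrase length. Section~\ref{conc} concludes the paper.

\section{Preliminaries}\label{pre}
\subsection{Notations}
Let $\N=\{0,1,2,\ldots\}$ and $\N^+=\N\setminus\{0\}$. Logarithms are to base $2$. Let $\cS$ be the set of distributions $P$ on $\N$ with $0<H(P)<\infty$, and let $\cM\subset\cS$ consist of those with $P(0)\geq P(1)\geq\cdots$. A \emph{class} is a nonempty subset of $\cS$. The source symbols $X_1,X_2,\ldots$ are independent with distribution $P$. For a nonempty string $w$, we write $|w|$ for its length, $\widehat P_w$ for its empirical distribution, and $P(w)=\prod_iP(w_i)$.

A \emph{sub-distribution} is a nonnegative function with sum at most $1$. Let $\|\cdot\|$ be the Euclidean norm. For a distribution $P$ and a sub-distribution $Q$ on a countable set, Pinsker's inequality~\cite{CT} gives
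\begin{equation}\label{pinsker}
D(P\|Q)\triangleq\sum_xP(x)\log\frac{P(x)}{Q(x)}\geq\frac12\|P-Q\|^2,
\end{equation}
after the missing mass of $Q$ is placed on an extra symbol. We put $s(P)\triangleq\Pr(X_1\neq X_2)=1-\|P\|^2$. Since $\log(1/p)\geq1-p$, every $P\in\cS$ satisfies
\begin{equation}\label{s}
0<s(P)\leq\min\{1,H(P)\}.
\end{equation}

Topological terms refer to $\|\cdot\|$ and are relative to the class at hand. On distributions, this is also the total variation topology. Every open set is a countable union of closed sets. A function $f$ is \emph{lower semicontinuous} (LSC) if all the sets $\{f\leq c\}$ are closed. A countable sum of nonnegative continuous functions is LSC. In particular, $H$ is LSC.

\subsection{The distributions implied by some classical UCIs}
A prefix code $\psi$ on $\N$ gives every $n\in\N$ a codeword, whose length is $L_\psi(n)$. As in the comparison in~\cite{GUCI}, a code for $\N^+$ is used on $\N$ by giving $n$ the codeword of $n+1$. We write $L_\psi(w)=\sum_iL_\psi(w_i)$ and
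\[
Q_\psi(n)\triangleq2^{-L_\psi(n)},\qquad U_k(P)\triangleq\sum_{n\geq k}P(n)L_\psi(n).
\]
Then $Q_\psi$ is a sub-distribution, and $E_P(L_\psi)=H(P)+D(P\|Q_\psi)$. Each $U_k$ is LSC, including $U_0(P)=E_P(L_\psi)$. If $E_P(L_\psi)<\infty$, then $U_k(P)$ decreases to $0$.

\begin{table}[t]
\centering
\caption{Codeword lengths of the integers $2^j,\ldots,2^{j+1}-1$ for $j\geq1$, from \cite[Lemma~1]{GUCI}}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
UCI $\psi$ & codeword length & total mass under $Q_\psi$ & $Q_\psi\in\cM$\\
\hline
$\gamma$ code & $1+2j$ & $2^{-j-1}$ & yes\\
$\iota$ code & $2+j+\lfloor(j+1)/2\rfloor$ & $2^{-2-\lfloor(j+1)/2\rfloor}$ & yes\\
$\delta$ code & $1+j+2\lfloor\log(j+1)\rfloor$ & at least $1/(8j^2)$ & no\\
$\omega$ code & between $j$ and $4+j+2\log j$ & at least $1/(16j^2)$ & no\\
\hline
\end{tabular}
\end{table}

It will matter whether $Q_\psi\in\cM$. The four codes in Table~\ref{tab} have a first codeword of length $1$. For $\gamma$ code and $\iota$ code, the lengths are nondecreasing, and the listed masses sum to $1/2$ and decay exponentially. Thus $Q_\psi\in\cM$. For $\delta$ code and $\omega$ code, $\sum_nQ_\psi(n)L_\psi(n)\geq\sum_j1/(16j)=\infty$, and thus $Q_\psi\notin\cM$.

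\subsection{Variable-to-variable length codes}
A VV code $\cC=(\cD,\varphi)$ consists of a dictionary $\cD$ of nonempty strings over $\N$, called \emph{phrases}, and an injective map $\varphi$ from $\cD$ to a prefix-free set of binary words. No phrase is a prefix of another. The average phrase length is the LSC function $\lb(P)\triangleq\sum_{w\in\cD}P(w)|w|$.

We call $\cC$ \emph{valid} for $P\in\cS$ if $\sum_{w\in\cD}P(w)=1$ and $\lb(P)<\infty$. Its coding rate and redundancy are then
\[
R_\cC(P)\triangleq\frac{\sum_{w\in\cD}P(w)|\varphi(w)|}{\lb(P)},\qquad r_\cC(P)\triangleq R_\cC(P)-H(P).
\]
The first validity condition is the almost sure completeness required in~\cite{GUCI}. The second is implicit there, since otherwise the rate reads $\infty/\infty$. A \emph{GUCI for $\cP$} is a VV code that is valid and satisfies \eqref{guci}, with one constant, at every $P\in\cP$. When no class is named, the class is $\cM$.

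Wald's identity states that, for a stopping time $\tau$ with finite mean and a function $c\geq0$,
\begin{equation}\label{wald}
E\sum_{i=1}^{\tau}c(X_i)=E\tau\cdot Ec(X_1).
\end{equation}
The choice $c=-\log P$ gives the conservation of entropy~\cite[Lemma~2]{GUCI},
\begin{equation}\label{conserve}
-\sum_{w\in\cD}P(w)\log P(w)=H(P)\lb(P).
\end{equation}
Therefore, with the sub-distribution $q(w)\triangleq2^{-|\varphi(w)|}$ on $\cD$, a valid code satisfies
\begin{equation}\label{red}
\lb(P)\,r_\cC(P)=\sum_{w\in\cD}P(w)\log\frac{P(w)}{q(w)}.
\end{equation}

\subsection{Enumerative coding}
Let $k\in\N^+$. For $x\in\N^N$, let $x\wedge k$ be the string with symbols $\min\{x_i,k\}$, and let $M_k(x)$ be the number of its distinct rearrangements. For a sub-distribution $Q$, let $Q^{(k)}$ be obtained by moving all the mass above $k$ to $k$. The rearrangements of $x\wedge k$ are equiprobable under $P^{(k)}$, so
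\begin{equation}\label{type}
\log M_k(x)\leq-\log P^{(k)}(x\wedge k)\leq-\log P(x)
\end{equation}
for every distribution $P$.

Let $I_k(x)$ be the binary word that lists the $k+1$ symbol counts of $x\wedge k$, each in $\lceil\log(N+1)\rceil$ bits, and then the rank of $x\wedge k$ among its rearrangements in $\lceil\log M_k(x)\rceil$ bits. Given $k$ and $N$, this word is self-delimiting and determines $x\wedge k$.

\begin{lemma}\label{block}
Fix a prefix code $\psi$ on $\N$ and $k\in\N^+$. There is an integer $N_0(k)$ such that, for each $N\geq N_0(k)$, some prefix code $B_{k,N}$ on $\N^N$ has expected length at most $Nb_k(P)$ at every $P\in\cS$ with $E_P(L_\psi)<\infty$, where
\begin{equation}\label{bk}
b_k(P)\triangleq E_P(L_\psi)-D\big(P^{(k)}\|Q_\psi^{(k)}\big)+\frac1k\leq H(P)+U_k(P)+\frac1k.
\end{equation}
\end{lemma}
\begin{proof}
Let $u=\sum_{n\geq k}Q_\psi(n)\leq1$. Send $I_k(x)$. Then send the subsequence of symbols $x_i\geq k$ by one Shannon codeword for the product of the distributions $Q_\psi(n)/u$, $n\geq k$. By \eqref{type}, the expected total length is at most
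\[
N\Big(H(P^{(k)})+U_k(P)+P^{(k)}(k)\log u\Big)+(k+1)\lceil\log(N+1)\rceil+2.
\]
The expression in large parentheses equals $E_P(L_\psi)-D(P^{(k)}\|Q_\psi^{(k)})$, and it is at most $H(P)+U_k(P)$. The other terms sum to at most $N/k$ for large $N$.
\end{proof}

\section{Lower bounds on the redundancy of VV codes}\label{lower}
In this section, we first define the attainable bounds and then derive the restrictions on them.

\begin{definition}
Let $\cP$ be a class and let $g:\cP\to[0,\infty)$.
\begin{enumerate}
\item $g$ is \emph{attainable} if one VV code $\cC$ is valid and satisfies $r_\cC(P)\leq g(P)$ at every $P\in\cP$.
\item $g$ is \emph{tame} if there are closed sets $G_1,G_2,\ldots$ with union $\cP$ and constants $c_i>0$ such that $g\geq c_i$ on $G_i$.
\item $\cP$ satisfies \emph{Kieffer's condition} if some prefix code $\psi$ on $\N$ has $E_P(L_\psi)<\infty$ at every $P\in\cP$.
\end{enumerate}
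\end{definition}
Any UCI shows that $\cM$ satisfies Kieffer's condition. The following bound is obtained from the first symbol of a phrase.

\begin{theorem}\label{nec}
For every VV code $\cC$, there is a sub-distribution $q_1$ on $\N$ such that
\begin{equation}\label{first}
\lb(P)\,r_\cC(P)\geq D(P\|q_1)
\end{equation}
whenever $\cC$ is valid for $P\in\cS$. Consequently, if $g:\cP\to(0,\infty)$ is attainable, then $\cP$ satisfies Kieffer's condition and $g$ is tame.
\end{theorem}
\begin{proof}
Let $q_1(n)$ be the sum of $q(w)$ over the phrases that begin with $n$. By validity, the sum of $P(w)$ over these phrases is $P(n)$. Applying the log-sum inequality to each such group in \eqref{red} gives \eqref{first}.

Suppose that $\cC$ attains $g$. For $P\in\cP$, both $D(P\|q_1)$ and $H(P)$ are finite, so $-\sum_nP(n)\log q_1(n)<\infty$. The lengths $\lceil-\log(q_1(n)/2+2^{-n-2})\rceil$ satisfy the Kraft inequality and are at most $2-\log q_1(n)$. This proves Kieffer's condition.

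Since $\lb$ is LSC, the sets
\[
G_i=\{P\in\cP:\ \lb(P)\leq i,\ \|P-q_1\|\geq1/i\}
\]
are closed. By \eqref{first} and \eqref{pinsker}, we have $g\geq r_\cC\geq1/(2i^3)$ on $G_i$. These sets cover $\cP\setminus\{q_1\}$. If $q_1\in\cP$, we add the closed set $\{q_1\}$, on which $g$ is positive.
\end{proof}

\begin{remark}
Not every positive function on $\cM$ is tame. Let $g=1/b$ at the DPD $(1-p,p,0,\ldots)$ when $p\in(0,\frac12]$ is a reduced fraction with denominator $b$, and let $g=1$ elsewhere. By the Baire category theorem, any countable closed cover of $\cM$ has a member containing these DPDs for a whole interval of $p$. The infimum of $g$ on that member is $0$. Thus no VV code attains $g$.
\end{remark}

Next, we show that zero redundancy at one source determines the rate at all the others.

\begin{lemma}\label{rigid}
Let $\cC$ be valid for every $P\in\cM$, and suppose that $r_\cC(Q)=0$ for some $Q\in\cM$. Then
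\begin{enumerate}
\item $Q(n)>0$ for all $n$, and $r_\cC(P)=D(P\|Q)$ for all $P\in\cM$;
\item $\cC$ is not a GUCI;
\item there is $m\in\N^+$ such that $m\log Q(n)$ is an integer for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) By \eqref{red} and \eqref{pinsker}, every phrase satisfies $Q(w)=q(w)>0$. Each $n$ begins some phrase, because $\cC$ is valid for the uniform distribution on $\{0,\ldots,n+1\}$. Hence $Q(n)>0$. As $|\varphi(w)|=-\sum_i\log Q(w_i)$, identity \eqref{wald} gives $R_\cC(P)=-\sum_nP(n)\log Q(n)$.

2) This rate is at least $-\log Q(0)>0$, while $H(P)$ takes arbitrarily small values on $\cM$.

3) Parse a sequence drawn from $Q$ into successive phrases, and let $Y_t=\log Q(X_1\cdots X_t)$. Whenever a phrase ends at time $t$, the number $Y_t$ is an integer. By the strong law of large numbers, the ends of phrases have density $1/\lb(Q)$ almost surely.

Suppose that no $m$ exists. Then $\chi(d)\triangleq Ee^{2\pi\mathrm{i}dY_1}\neq1$ for every integer $d\neq0$, so the Ces\`aro means of $\chi(d)^t$ tend to $0$. For every $J\in\N^+$,
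\[
\Pr(Y_t\in\mathbb Z)\leq E\Big|\frac1J\sum_{a=1}^Je^{2\pi\mathrm{i}aY_t}\Big|^2=\frac1{J^2}\sum_{a,b=1}^J\chi(a-b)^t.
\]
Taking Ces\`aro means in $t$ yields $1/\lb(Q)\leq1/J$. This is false for $J>\lb(Q)$.
\end{proof}

\section{Construction of VV codes meeting the lower bounds}\label{cons}
This section shows that there are no restrictions beyond those of Section~\ref{lower}. The coding rate weights each phrase by its length, so a block that is entered rarely but is very long can govern the rate. We arrange that, under each source, most symbols fall into blocks whose code is accurate enough for that source. Two auxiliary lemmas are needed. The first is a form of Bernstein approximation and is proved in the Appendix.

\begin{lemma}\label{series}
Let $f:\cP\to[0,\infty)$ be LSC and let $\beta>0$. There are nonempty strings $v_1,v_2,\ldots$, not necessarily distinct, and positive dyadic rationals $a_1,a_2,\ldots$ such that, for all $P\in\cP$,
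\[
f(P)\leq\sum_ja_jP(v_j)\leq f(P)+\beta.
\]
\end{lemma}

The second lemma turns such a series into a code.

\begin{lemma}\label{code}
Fix a prefix code $\psi$ on $\N$. For $j\in\N^+$, let $a_j$ be a positive dyadic rational, $v_j$ a nonempty string, and $k_j\in\N^+$. There is a VV code $\cC$ with the following property. If $P\in\cS$, $E_P(L_\psi)<\infty$ and $\sum_ja_jP(v_j)<\infty$, then $\cC$ is valid for $P$, and
\begin{align}
\lb(P)&=l_0(P)+\sum_ja_jP(v_j),\label{len}\\
\lb(P)R_\cC(P)&\leq l_0(P)E_P(L_\psi)+\sum_ja_jP(v_j)\,b_{k_j}(P),\label{bits}
\end{align}
where $0<l_0(P)\leq5/s(P)$.
\end{lemma}
\begin{proof}
Choose positive integers $t_1<t_2<\cdots$ so large that $|v_j|2^{-t_j}\leq2^{-j}$ and $N_j\triangleq a_j2^{t_j}$ is an integer with $N_j\geq N_0(k_j)$. A phrase is parsed as follows.
\begin{enumerate}
\item Read disjoint pairs of symbols $(x,y)$, up to and including the first pair with $x<y$. Let $t-1$ be the number of pairs read with $x>y$.
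\item If $t$ is none of the $t_j$, end the phrase. If $t=t_j$, read $|v_j|$ more symbols, and end the phrase unless they form $v_j$.
\item Read a block of $N_j$ more symbols, and end the phrase.
\end{enumerate}
The symbols of steps 1 and 2 are encoded one at a time by $\psi$. The block is encoded by $B_{k_j,N_j}$. A decoder that follows the parser always knows which prefix code is in use and where the phrase ends. Thus this is a VV code.

The events $x<y$ and $x>y$ each have probability $s(P)/2$. Hence step 1 ends almost surely, reads $4/s(P)$ symbols on average, and returns each $t\in\N^+$ with probability $2^{-t}$. The mean number of symbols in steps 1 and 2 is
\[
l_0(P)=\frac4{s(P)}+\sum_j|v_j|2^{-t_j}\leq\frac5{s(P)}.
\]
By \eqref{wald}, they cost $l_0(P)E_P(L_\psi)$ bits on average. Step 3 is entered with index $j$ with probability $2^{-t_j}P(v_j)$. Given this event, the block consists of $N_j$ independent symbols from $P$. Now \eqref{len} and \eqref{bits} follow from $2^{-t_j}N_j=a_j$ and Lemma~\ref{block}.
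\end{proof}

We can now prove the main theorem of the paper.

\begin{theorem}\label{main}
Let $\cP\subseteq\cS$ be a class. A function $g:\cP\to(0,\infty)$ is attainable if and only if $\cP$ satisfies Kieffer's condition and $g$ is tame.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{nec}. For sufficiency, take $\psi$ from Kieffer's condition, and take $G_i$ and $c_i$ from the tameness of $g$. The functions $e_k(P)\triangleq U_k(P)+1/k$ are LSC and decrease to $0$ at each $P\in\cP$.

Let $F_0=\emptyset$. For $k\geq1$, let $F_k$ be the set of $P\in\cP$ that satisfy
\[
E_P(L_\psi)+1\leq k,\qquad 5/s(P)\leq k,
\]
and for which there is $i\leq k$ with $P\in G_i$ and $2e_k(P)\leq c_i$. The sets $F_k$ are closed and increasing, and their union is $\cP$. On $F_k$ we have $2e_k\leq g$.

Define weights recursively by
\[
W_k\triangleq k^2\Big(k+1+\sum_{1\leq i<k}W_i\Big).
\]
The function that equals $0$ on $F_{k-1}$ and $W_k$ elsewhere is LSC. Apply Lemma~\ref{series} to it with $\beta=2^{-k}$, and call the resulting series $A_k(P)$. Arrange the terms of all these series in one sequence $(a_j,v_j)$, and set $k_j=k$ when term $j$ comes from $A_k$. Let $\cC$ be the code of Lemma~\ref{code}.

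Fix $P\in\cP$, and let $\kappa$ be the least $k$ with $P\in F_k$. Then $W_k\leq A_k(P)\leq W_k+2^{-k}$ for $k\leq\kappa$, and $A_k(P)\leq2^{-k}$ for $k>\kappa$. Thus $\sum_kA_k(P)$ is finite, and $\cC$ is valid for $P$. Moreover,
\begin{equation}\label{rest}
l_0(P)+\sum_{k\neq\kappa}A_k(P)\leq\kappa+1+\sum_{k<\kappa}W_k=\frac{W_\kappa}{\kappa^2}.
\end{equation}
The number $E_P(L_\psi)$ and all the numbers $e_k(P)$ are at most $E_P(L_\psi)+1\leq\kappa$. From \eqref{bk}, \eqref{len}, \eqref{bits} and \eqref{rest}, we obtain
\[
\lb(P)\,r_\cC(P)\leq l_0(P)E_P(L_\psi)+\sum_kA_k(P)e_k(P)\leq A_\kappa(P)e_\kappa(P)+\frac{W_\kappa}{\kappa}.
\]
Since $\lb(P)\geq A_\kappa(P)\geq W_\kappa$, it follows that
\[
r_\cC(P)\leq e_\kappa(P)+\frac1\kappa\leq2e_\kappa(P)\leq g(P).\qedhere
\]
\end{proof}

The next theorem covers the remaining functions on $\cM$.

\begin{theorem}\label{zero}
Let $g:\cM\to[0,\infty)$ vanish at $Q\in\cM$. Then $g$ is attainable if and only if both of the following hold:
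\begin{enumerate}
\item $Q(n)>0$ for all $n$, and there is $m\in\N^+$ such that $m\log Q(n)$ is an integer for all $n$;
\item $g(P)\geq D(P\|Q)$ for all $P\in\cM$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{rigid}. Conversely, end a phrase at the first time $t\geq1$ at which $\log Q(X_1\cdots X_t)$ is an integer. Under any $P$, this is the first return to $0$ of a random walk on the finite group $\frac1m\mathbb Z/\mathbb Z$, so it has finite mean. The positive integers $-\log Q(w)$, $w\in\cD$, satisfy the Kraft inequality because no phrase is a prefix of another. With these codeword lengths, \eqref{wald} gives $r_\cC(P)=D(P\|Q)$.
\end{proof}

\section{The expansion factor and the nonexistence of an optimal GUCI}\label{factor}
To apply Theorem~\ref{main}, we need a supply of tame functions.

\begin{lemma}\label{tame}
On any class, the following functions are tame:
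\begin{enumerate}
\item $\eps\min\{g_1,g_2\}$, where $\eps>0$ and $g_1,g_2$ are tame;
\item $\Phi(H(P))$, where $\Phi:(0,\infty)\to(0,\infty)$ is continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Take the pairwise intersections of the two closed covers.

2) As $H$ is LSC, the set $\{1/k<H\leq k\}$ is the intersection of an open set and a closed set. It is therefore a countable union of closed sets. On it, $\Phi(H)$ is at least the minimum of $\Phi$ on $[1/k,k]$. These sets cover the class.
\end{proof}

\begin{theorem}\label{class}
For a class $\cP\subseteq\cS$, the following statements are equivalent.
\begin{enumerate}
\item There is a GUCI for $\cP$.
\item $\cP$ satisfies Kieffer's condition.
\item For every continuous $\Phi:(0,\infty)\to(0,\infty)$, some VV code is valid and satisfies $R_\cC(P)\leq H(P)+\Phi(H(P))$ at every $P\in\cP$.
\end{enumerate}
\end{theorem}
\begin{proof}
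Statement 1) implies 2) by Theorem~\ref{nec}. Statement 2) implies 3) by Theorem~\ref{main} and Lemma~\ref{tame}. Statement 3) with $\Phi(x)=x$ gives 1).
\end{proof}

\begin{remark}
With $\Phi(x)=\eps\min\{1,x\}$, one code has expansion factor $1+\eps$ and redundancy at most $\eps$ on all of $\cM$. By contrast, every block code has unbounded redundancy on $\cM$~\cite[Example~3]{HS}. The same guarantee is possible on the class of all $P\in\cS$ with $\sum_nP(n)\log(n+1)<\infty$, decreasing or not, since $\gamma$ code verifies Kieffer's condition. Also, $\Phi$ may decay arbitrarily fast, so the convergence in the definition of asymptotically optimal GUCI~\cite{GUCI} can have any prescribed speed.
\end{remark}

\begin{theorem}\label{speed}
For every GUCI $\cC$ and every $\eps\in(0,1)$, there is a GUCI $\cC'$ such that
\[
0<r_{\cC'}(P)\leq\eps\,r_\cC(P)\quad\text{for all }P\in\cM.
\]
Hence $\inf_\cC K_\cC^*=1$, and the infimum is not achieved.
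\end{theorem}
\begin{proof}
By Lemma~\ref{rigid}, the redundancy of every GUCI is positive on $\cM$. In particular, $K_\cC^*>1$. The function $r_\cC$ is attainable, so it is tame by Theorem~\ref{nec}. Then $\eps r_\cC$ is tame, and Theorem~\ref{main} provides $\cC'$. Finally, $K_{\cC'}^*-1\leq\eps(K_\cC^*-1)$.
\end{proof}

\section{Comparison of the average codeword lengths of UCI and GUCI}\label{compare}
In this section, we find the largest set of DPDs on which a GUCI can be shorter than a given UCI, and the largest set on which it can be shorter than all UCIs. We begin with one UCI.

\begin{theorem}\label{one}
Let $\psi$ be a UCI and let $\eps\in(0,1)$.
\begin{enumerate}
\item There is a GUCI $\cC$ with $K_\cC^*\leq1+\eps$ such that, for all $P\in\cM\setminus\{Q_\psi\}$,
\[
R_\cC(P)\leq H(P)+\eps\big(E_P(L_\psi)-H(P)\big)<E_P(L_\psi).
\]
\item If $Q_\psi\in\cM$, then every GUCI satisfies $R_\cC(Q_\psi)>E_{Q_\psi}(L_\psi)$.
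\end{enumerate}
\end{theorem}
\begin{proof}
1) Put $g(P)=D(P\|Q_\psi)$ for $P\neq Q_\psi$, and put $g(Q_\psi)=1$ if $Q_\psi\in\cM$. By \eqref{pinsker}, we have $g\geq1/(2k^2)$ on the closed set $\{\|P-Q_\psi\|\geq1/k\}$. These sets miss at most one point, so $g$ is tame. Apply Theorem~\ref{main} to $\eps\min\{g,H\}$, which is tame by Lemma~\ref{tame}.

2) Here $E_{Q_\psi}(L_\psi)=H(Q_\psi)$, while $r_\cC(Q_\psi)>0$ by Lemma~\ref{rigid}.
\end{proof}

For $\gamma$ code, the condition $P(0)\geq0.81$ of~\cite{GUCI} can thus be replaced, for a suitable GUCI, by
\[
P\neq\Big(\frac12,\frac18,\frac18,\frac1{32},\frac1{32},\frac1{32},\frac1{32},\frac1{128},\ldots\Big),
\]
and no GUCI can even match $\gamma$ code at this source. By Table~\ref{tab}, $\iota$ code also has exactly one exceptional source, whereas $\delta$ code and $\omega$ code have none.

When there is no exceptional source, an explicit code gains on every phrase. For $x\in\N^N$ and $1\leq k\leq N$, let $V_k(x)$ be the concatenation of the $\gamma$ codewords of $k$ and $N$, the word $I_k(x)$, and the $\psi$ codewords of the symbols $x_i\geq k$ in order. The words $V_k(x)$ are self-delimiting and determine $x$. Call $x$ \emph{ready} if, for some $k\in\{1,\ldots,N\}$,
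\begin{equation}\label{ready}
|V_k(x)|<L_\psi(x)\quad\text{and}\quad|V_k(x)|\leq(1+\eps)\log M_k(x).
\end{equation}
Let $\cC_{\psi,\eps}$ be the VV code that ends a phrase $x$ as soon as it is ready, and sends $V_k(x)$ for the least such $k$.

\begin{theorem}\label{explicit}
Let $\psi$ be a UCI with $Q_\psi\notin\cM$, and let $\eps>0$. Then $\cC_{\psi,\eps}$ is a GUCI with expansion factor $1+\eps$, and every phrase $w$ satisfies $|\varphi(w)|\leq L_\psi(w)-1$.
\end{theorem}
\begin{proof}
The last assertion is part of \eqref{ready}. By \eqref{ready} and \eqref{type}, we also have $|\varphi(w)|\leq-(1+\eps)\log P(w)$. In view of \eqref{conserve}, it remains to prove validity.

Fix $P\in\cM$ and write $H=H(P)$. Since $P\neq Q_\psi$, we have $H<E_P(L_\psi)$. Also $H(P^{(k)})\to H$ and $U_k(P)\to0$. Hence we can choose first $\beta>0$ and then $k$ such that
\[
U_k(P)\leq\beta,\qquad H+3\beta<\min\Big\{\sum_{n<k}P(n)L_\psi(n),\ (1+\eps)H(P^{(k)})\Big\}.
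\]
Let $X^N=X_1\cdots X_N$. Put $\xi_i=L_\psi(X_i)$ if $X_i\geq k$, and $\xi_i=0$ otherwise. Write $|V_k(X^N)|=C_N+\sum_{i\leq N}\xi_i$. By the standard estimate for type classes~\cite{CT}, both $C_N$ and $\log M_k(X^N)$ equal $NH(\widehat P_{X^N\wedge k})+O(\log N)$, with constants depending only on $k$.

Let $\mathcal E_N$ be the event that $N\geq k$ and
\[
C_N\leq(H+\beta)N,\qquad(H+3\beta)N<\min\{L_\psi(X^N),\ (1+\eps)\log M_k(X^N)\}.
\]
For large $N$, this event occurs whenever $\widehat P_{X^N\wedge k}$ lies in a fixed small neighborhood of $P^{(k)}$. The alphabet $\{0,\ldots,k\}$ is finite, so Hoeffding's inequality shows that $\Pr(\mathcal E_N^c)$ decays exponentially. Let $\Lambda$ be the least positive integer such that $\mathcal E_N$ occurs for all $N\geq\Lambda$. Then $E\Lambda\leq1+\sum_NN\Pr(\mathcal E_N^c)<\infty$.

Put $S_N=\sum_{i\leq N}(\xi_i-2\beta)$. If $N\geq\Lambda$ and $S_N\leq0$, then $|V_k(X^N)|\leq(H+3\beta)N$, so $X^N$ is ready. Let $\tau$ be the first $N$ at which $X^N$ is ready, and let $\sigma=\min\{\tau,m\}$ for $m\in\N^+$. We claim that $S_\sigma\geq-2\beta\Lambda$. If $\sigma\leq\Lambda$, this follows from $\xi_i\geq0$. Otherwise $\Lambda\leq\sigma-1<\tau$, so $S_{\sigma-1}>0$ and $S_\sigma>-2\beta$. By \eqref{wald},
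\[
-2\beta E\Lambda\leq ES_\sigma=(U_k(P)-2\beta)E\sigma\leq-\beta E\sigma.
\]
Letting $m\to\infty$ gives $E\tau\leq2E\Lambda<\infty$.
\end{proof}

\begin{remark}
Elias $\delta$ code satisfies the Kraft equality, and yet every phrase is shortened. This is possible because, under $Q_\delta$, the parser runs forever with probability at least $1/2$. That distribution has infinite entropy, so it lies outside the scope of \eqref{guci}.
\end{remark}

Finally, we let the competing code depend on the source. Let $\cZ$ be the set of $P\in\cM$ such that every $P(n)$ is an integer power of $2$. In particular, the members of $\cZ$ have infinite support.

\begin{theorem}\label{all}
For every $\eps\in(0,1)$, there is one GUCI $\cC$ with $K_\cC^*\leq1+\eps$ such that $R_\cC(P)<E_P(L_\psi)$ for every $P\in\cM\setminus\cZ$ and every prefix code $\psi$ on $\N$. At each $P\in\cZ$, every GUCI is strictly longer than some UCI.
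\end{theorem}
\begin{proof}
Put $g=1$ on $\cZ$. Elsewhere, put $g(P)=\inf_\psi D(P\|Q_\psi)$, the infimum being over all prefix codes on $\N$. Let $\Gamma=\{0,1,\frac12,\frac14,\ldots\}$. The following countably many closed sets cover $\cM$.
\begin{enumerate}
\item For $n\in\N$ and $k\in\N^+$, take the set of $P$ such that $P(n)$ is at distance at least $1/k$ from $\Gamma$. Since $Q_\psi(n)\in\Gamma$, inequality \eqref{pinsker} gives $g\geq1/(2k^2)$ there.
\item Take each single $P$ with all values in $\Gamma$ and finite support $\{0,\ldots,m\}$. Since $Q_\psi(m+1)>0$, some $n\leq m$ has $Q_\psi(n)<P(n)$, and hence $Q_\psi(n)\leq P(n)/2$. Thus $g(P)\geq P(m)^2/8$.
\item Take $\cZ$. To see that it is closed, let $P_i\in\cZ$ converge to $P\in\cM$. All values of $P$ lie in $\Gamma$. The nonzero points of $\Gamma$ are isolated. If $P$ had finite support, then $P_i$ would therefore agree with $P$ on that support for large $i$, and would have no mass elsewhere. This is impossible, so $P\in\cZ$.
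\end{enumerate}
Hence $g$ is tame, and Theorem~\ref{main} applied to $\eps\min\{g,H\}$ gives $\cC$.

Now let $P\in\cZ$ and $m\in\N^+$. Give $n$ the length $-\log P(n)$ if $n<m$, and the length $-\log P(m)+L_\gamma(n)$ otherwise. These lengths satisfy the Kraft inequality and exceed $L_\gamma$ by at most a constant, so they define a UCI. Its expected length under $P$ is at most $H(P)+\sum_{n\geq m}P(n)L_\gamma(n)$, which tends to $H(P)$ as $m\to\infty$. Every GUCI has $R_\cC(P)>H(P)$ by Lemma~\ref{rigid}.
\end{proof}

\section{The average phrase length needed to beat a UCI}\label{phrase}
In this section, we measure the cost of beating a UCI near $Q_\psi$. For distributions $P$ and $Q$, let $h^2(P,Q)\triangleq2-2\sum_n\sqrt{P(n)Q(n)}$ be the squared Hellinger distance. We use the standard inequality $D(P\|Q)\geq h^2(P,Q)$ and the following lemma.

\begin{lemma}\label{tail}
If $\psi$ satisfies \eqref{uci}, then $U_1(P)\leq KH(P)$ for all $P\in\cM$.
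\end{lemma}
\begin{proof}
If $P(0)\leq1/2$, then $H(P)\geq1$ and \eqref{uci} applies. Otherwise, let $u=1-P(0)$. Then $P$ is the mixture, with weights $1-2u$ and $2u$, of the point mass at $0$ and a DPD $P'$ with $P'(0)=1/2$. By concavity, $2uH(P')\leq H(P)$. Therefore $U_1(P)=2uU_1(P')\leq2uKH(P')\leq KH(P)$.
\end{proof}

\begin{theorem}\label{delay}
Let $\psi$ be a UCI satisfying the Kraft equality, and let $Q=Q_\psi$.
\begin{enumerate}
\item For every GUCI $\cC$, there is $c>0$ such that $\lb(P)D(P\|Q)\geq c$ at every $P\in\cM$ with $R_\cC(P)\leq E_P(L_\psi)$.
\item There is a GUCI $\cC$ such that, for all $P\in\cM\setminus\{Q\}$,
\[
R_\cC(P)<E_P(L_\psi)\quad\text{and}\quad\lb(P)\leq\frac2{h^2(P,Q)}+\frac7{s(P)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Some phrase $w$ has $q(w)\neq Q(w)$. Otherwise \eqref{wald} would give $R_\cC(P)=E_P(L_\psi)\geq1$ on $\cM$, contradicting \eqref{guci}. By continuity, there is $\beta>0$ such that $\|P-Q\|\leq\beta$ implies $|P(w)-q(w)|\geq\beta$.

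Let $R_\cC(P)\leq E_P(L_\psi)$. If $\|P-Q\|\leq\beta$, then \eqref{red} and \eqref{pinsker} give
\[
\lb(P)D(P\|Q)\geq\lb(P)\,r_\cC(P)\geq\beta^2/2.
\]
If $\|P-Q\|>\beta$, then $\lb(P)D(P\|Q)\geq\beta^2/2$ by \eqref{pinsker} and $\lb(P)\geq1$.

2) By the Cauchy--Schwarz inequality, $\sum_{n\geq k}\sqrt{P(n)Q(n)}\leq\sqrt{Q^{(k)}(k)}$. Thus the series defining $h^2(P,Q)$ converges uniformly in $P$, and $h^2(P,Q)$ is continuous. Moreover,
\begin{equation}\label{hell}
D(P^{(k)}\|Q^{(k)})\geq h^2(P^{(k)},Q^{(k)})\geq h^2(P,Q)-2\sqrt{Q^{(k)}(k)}.
\end{equation}
On $\cM$, let $f(P)=2/h^2(P,Q)+1/s(P)^2$, where the first term is replaced by $0$ at $P=Q$. This function is finite and LSC. Apply Lemma~\ref{series} with $\beta=1$, and choose $k_j$ so large that
\[
a_j\Big(\frac1{k_j}+2\sqrt{Q^{(k_j)}(k_j)}\Big)\leq2^{-j}.
\]
The code $\cC$ of Lemma~\ref{code} is valid on $\cM$. By \eqref{len}, we have $f(P)\leq\lb(P)\leq f(P)+1+5/s(P)$, which gives the stated bound on $\lb$. For $P\neq Q$, it follows from \eqref{bk}, \eqref{len}, \eqref{bits} and \eqref{hell} that
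\[
\lb(P)\big(E_P(L_\psi)-R_\cC(P)\big)\geq f(P)h^2(P,Q)-1\geq1.
\]

It remains to verify \eqref{guci}. Lemma~\ref{tail} gives $E_P(L_\psi)\leq L_\psi(0)+KH(P)$ and $b_k(P)\leq(K+1)H(P)+1/k$. Using \eqref{bits}, $\lb(P)\geq1/s(P)^2$ and \eqref{s}, we obtain, for all $P\in\cM$,
\[
R_\cC(P)\leq(K+1)H(P)+s(P)^2\Big(\frac{5L_\psi(0)}{s(P)}+1\Big)\leq\big(K+2+5L_\psi(0)\big)H(P).\qedhere
\]
\end{proof}

\begin{remark}
Suppose also that $L_\psi$ is nondecreasing. For $m\geq1$, let $P_m\in\cM$ be $Q$ conditioned on $\{0,\ldots,m\}$, and let $u_m=\sum_{n>m}Q(n)$. Then $D(P_m\|Q)=-\log(1-u_m)$, $h^2(P_m,Q)\geq u_m$, and $s(P_m)$ is bounded away from $0$. Thus the two bounds of Theorem~\ref{delay} have the same order $1/u_m$ along this sequence. This order is $m$ for $\gamma$ code and $\log m$ for $\delta$ code.

The run-length dictionary of~\cite{GUCI} has average phrase length $1/(1-P_m(0))$, which is bounded. Hence every GUCI on that dictionary, whatever its encoder, is strictly longer than $\psi$ at $P_m$ for all large $m$.
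\end{remark}

\section{Conclusions}\label{conc}
This paper has characterized the redundancy bounds that one VV code can attain on the DPDs with finite positive entropy, and the positive bounds that it can attain on any class of memoryless integer sources with finite positive entropy. As a result, every GUCI can be improved at all DPDs at once, and a GUCI can be shorter than a given UCI at every such DPD other than the distribution implied by that UCI. These gains rely on long phrases. The smallest expansion factor that can be achieved on the run-length dictionary itself is not determined here.

\appendix[Proof of Lemma~\ref{series}]
The proof has two parts. We first write $f$ as a sum of nonnegative Lipschitz functions, and then approximate each of them by its mean at an empirical distribution.

For every distribution $P$ on $\N$, put $f_0(P)=0$ and
\[
f_m(P)=\inf_{P'\in\cP}\big(f(P')+m\|P-P'\|\big),\qquad m\geq1.
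\]
The function $f_m$ is finite and $m$-Lipschitz, and $f_{m-1}\leq f_m$. Let $P\in\cP$. Clearly $f_m(P)\leq f(P)$. If $c<f(P)$, then $f>c$ on a ball of some radius $\rho>0$ around $P$, so $f_m(P)\geq\min\{c,m\rho\}$. Thus $f_m(P)\to f(P)$. Consequently, the functions $d_m=f_m-f_{m-1}$ are nonnegative and $2m$-Lipschitz, and $\sum_{m\geq1}d_m=f$ on $\cP$.

Let $\beta_m=2^{-m}\beta/3$, and choose an integer $n_m\geq(2m/\beta_m)^2$. The empirical distribution of $n$ independent symbols from $P$ has mean squared distance $s(P)/n\leq1/n$ from $P$. Hence
\[
\Big|\sum_{v\in\N^{n_m}}d_m(\widehat P_v)P(v)-d_m(P)\Big|\leq\frac{2m}{\sqrt{n_m}}\leq\beta_m.
\]
For each $v\in\N^{n_m}$, choose a dyadic rational $a_{m,v}$ between $d_m(\widehat P_v)+\beta_m$ and $d_m(\widehat P_v)+2\beta_m$. It is positive, and
\[
d_m(P)\leq\sum_{v\in\N^{n_m}}a_{m,v}P(v)\leq d_m(P)+3\beta_m.
\]
Summing over $m$ and enumerating the countably many pairs $(m,v)$ proves the lemma.\hfill$\square$

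\end{document}
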